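# Lifted Odd Cycle Inequalities for Concentrator Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labbé and Yaman obtain the $k$-triangle facets of the concentrator location polytope by lifting the inequality of a directed odd cycle in one particular order. We determine the outcome of every order. If any three nodes of the cycle fit on one concentrator, the sequential liftings of a directed cycle on $2k+1$ nodes are in explicit bijection with the dissections of a $(4k+2)$-gon into hexagons. The same bijection gives all sequential liftings of all odd hole inequalities of the uncapacitated facility location polytope. For the uncapacitated concentrator polytope, a 0-1 facet with right hand side $k$ that omits at least one assignment variable of each terminal involves at most $2k+1$ nodes, with equality exactly for these liftings. Their separation problem is NP-complete, even when the cycle is given.

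**Keywords:** concentrator location, facility location, sequential lifting, domination in digraphs, polygon dissections

## 1. Introduction

This paper is about the facets of concentrator location polytopes that come from directed odd cycles. In a concentrator location problem, some terminals receive concentrators and every other terminal is assigned to one of them, possibly under capacity constraints. Along a directed cycle of $2k+1$ terminals, at most $k$ terminals can be assigned to their successors. For $k\ge2$ this inequality has to be lifted to give a facet.

Labbé and Yaman [10] lift it in a well chosen order and obtain the $k$-triangle inequalities. They remark that other lifted odd hole inequalities exist. We ask which facets arise from the other lifting orders, and whether these facets can be recognized without reference to lifting.

We answer both questions. Suppose that any three nodes of the cycle fit on one concentrator. Then the sequential liftings correspond to the dissections of a $(4k+2)$-gon into hexagons (Theorem 2). Their number is
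$$c_k=\frac1{4k+1}\binom{5k}{k}=1,\ 5,\ 35,\ 285,\ 2530,\ \dots\qquad(k=1,2,\dots),$$
and at most $2k+1$ of them are $k$-triangle inequalities. In the uncapacitated case, consider the 0-1 facets with right hand side $k$ that omit an assignment variable of each terminal. Among these, the liftings are exactly those that involve the largest possible number of nodes (Theorem 3). In this respect they resemble the blossom inequalities of the matching polytope.

The classification carries over to the uncapacitated facility location polytope, where it covers every odd hole (Theorem 4). Odd cycle inequalities for that polytope go back to Cornuéjols and Thizy [5] and Cho et al. [3]. Cho, Padberg and Rao [4] give lifting theorems and a necessary and sufficient condition for 0-1 facets. That condition is stated in terms of covering numbers and does not list the facets. Galli, Letchford and Miller [7] give further families. On separation, see Baïou and Barahona [1] for unlifted odd cycles, Caprara and Salazar González [2] for a class of lifted odd holes, and Galli and Letchford [6] for an exponentially large class of facets. To our knowledge, the sequential liftings have not been classified before for either polytope.

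Our main tool is a result on digraphs. Lee [11] shows that a strongly connected digraph on $m$ nodes has domination number at most $\lceil m/2\rceil$. We characterize the digraphs of odd order that attain this bound (Theorem 1). The characterization is in the spirit of the ear decomposition of factor-critical graphs due to Lovász [12]. Theorem 3 also uses a theorem of Sebő [17]. The sets of diagonals in Section 4.2 are closely related to the accordion diagonals of Garver and McConville [9] and Manneville and Pilaud [13], although we use no result about them.

Section 2 fixes the formulation. Section 3 introduces generalized $k$-triangles and proves the result on digraphs. Section 4 contains the polyhedral results. Separation is treated in Section 5 and the Appendix.

## 2. Formulation of the lifting problem

We use the model of [10]. Let $I$ be a set of $n\ge3$ terminals and let $A=\{(i,j):i,j\in I,\ i\ne j\}$. The variable $x_{ij}$ equals 1 if $i$ is assigned to $j$. A terminal that is assigned to no other terminal receives a concentrator. Let $F_U$ be the set of $x\in\{0,1\}^A$ with
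$$x_{ij}+\sum_{l\in I\setminus\{j\}}x_{jl}\le1\qquad\forall (i,j)\in A,\tag{1}$$
and let $P_U=\operatorname{conv}(F_U)$. Thus a set of arcs is feasible if its tails are distinct and no tail is also a head. We write $x(R)=\sum_{e\in R}x_e$.

In the capacitated problem we are given demands $a_i$, symmetric traffic values $T_{il}\ge0$ and a capacity $M$. A set $S\subseteq I$ is a *quadratic cover* if
$$\sum_{i\in S}a_i+\sum_{i\in S}\sum_{l\notin S}T_{il}>M.$$
Let $F_Q$ be the set of $x\in F_U$ in which no concentrator forms a quadratic cover with the nodes assigned to it, and let $P_Q=\operatorname{conv}(F_Q)$. As in [10], we assume that $a_i\ge\sum_lT_{il}$ for all $i$ and that no two nodes form a quadratic cover. Then $F_Q$ is an independence system that contains every set of node-disjoint arcs. For large $M$ we have $P_Q=P_U$.

Let $C$ be a directed cycle on $2k+1\ge3$ terminals. The *odd cycle inequality*
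$$x(C)\le k\tag{2}$$
defines a facet of $\{x\in P_Q:x_e=0\ \forall e\notin C\}$. In *sequential lifting*, the arcs of $A\setminus C$ are taken in some order. Each receives the largest coefficient that keeps the inequality valid, while the arcs not yet taken have coefficient 0. The coefficients are nonnegative integers, and the final inequality defines a facet of $P_Q$ (see [14, 15]).

Digraphs have no loops or parallel arcs. We write $N^+(u)$ and $N^-(u)$ for the sets of out-neighbors and in-neighbors of $u$, and $N^\pm[u]=N^\pm(u)\cup\{u\}$. A nonempty node set is *strong* if it induces a strongly connected subdigraph. Single nodes are strong. The union of two intersecting strong sets is strong.

A node set $S$ is *absorbing* in $D=(W,R)$ if every node outside $S$ has an out-neighbor in $S$. The minimum size $\gamma(D)$ of an absorbing set is the domination number of the reverse digraph. For a feasible subset of $R$, the nodes of $W$ that are not tails form an absorbing set, and every absorbing set arises in this way. Hence, for $W\subseteq I$,
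$$\max\{x(R):x\in P_U\}=|W|-\gamma(D).\tag{3}$$

The following parity argument gives Lee's bound when $|S_0|=1$.

**Proposition 1.** *Let $D$ be strongly connected with $m$ nodes and let $S_0$ be a nonempty node set. Then $D$ has an absorbing set that contains $S_0$ and has at most $(m+|S_0|)/2$ nodes.*

**Proof:** The nodes whose distance to $S_0$ is even form an absorbing set containing $S_0$. The nodes whose distance is odd form such a set together with $S_0$. The two sizes add up to $m+|S_0|$. $\square$

## 3. Generalized $k$-triangles

**Definition 1.** Let $u$ be a node of a digraph $D$ and let $v,w$ be new nodes.

- The *out-extension* of $D$ at $u$ adds the arcs $(u,v)$, $(v,w)$, and $(w,j)$ for all $j\in N^+[u]$.
- The *in-extension* of $D$ at $u$ adds the arcs $(v,w)$, $(w,u)$, and $(i,v)$ for all $i\in N^-[u]$.

Here the neighborhoods are taken in $D$. A *generalized $k$-triangle* is a digraph obtained from a single node by $k$ extensions.

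Both operations create the triangle $u,v,w$. The $k$-triangle of [10] is obtained by always making an out-extension at the node $w$ of the previous step.

**Proposition 2.** *If $D^*$ is an extension of $D$, then $\gamma(D^*)\ge\gamma(D)+1$.*

**Proof:** Let $S$ be absorbing in $D^*$. Since $w$ is the only out-neighbor of $v$, the set $S$ contains $v$ or $w$. We find a smaller set that is absorbing in $D$.

If $S$ contains at least two of $u,v,w$, take $(S\setminus\{v,w\})\cup\{u\}$. This works because every node of $D$ with an arc to $v$ or $w$ is in $N^-[u]$.

If $S\cap\{u,v,w\}=\{w\}$, take $S\setminus\{w\}$. No node of $D$ has an arc to $w$.

If $S\cap\{u,v,w\}=\{v\}$, then $w$ has an out-neighbor in $S$. So $D^*$ is an out-extension and $S$ contains an out-neighbor of $u$ in $D$. As $u$ is the only node with an arc to $v$, we can take $S\setminus\{v\}$. $\square$

By (3), if $(W,R)$ is a generalized $k$-triangle with $W\subseteq I$, then the *generalized $k$-triangle inequality*
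$$x(R)\le k\tag{4}$$
is valid for $P_U$, and hence for $P_Q$. We now prove a converse.

**Definition 2.** A digraph is *odd* if it is strongly connected and all its strong sets have odd cardinality.

**Proposition 3.** *Let $D=(W,R)$ be strongly connected and let $Z$ be an inclusionwise maximal strong set other than $W$. The nodes of $W\setminus Z$ form a directed path $w_1,\dots,w_p$ with the following properties. Node $w_1$ is the only one with an in-neighbor in $Z$. Node $w_p$ is the only one with an out-neighbor in $Z$. There is no arc $(w_s,w_t)$ with $t>s+1$.*

**Proof:** Take a shortest path in $W\setminus Z$ from a node with an in-neighbor in $Z$ to a node with an out-neighbor in $Z$. Its union with $Z$ is strong, so this union is $W$. The three properties hold because the path is shortest. $\square$

Call an arc $(v,w)$ *thin* if $N^+(v)=\{w\}$, $N^-(w)=\{v\}$ and $(w,v)$ is not an arc. A thin arc is *reducible* if $|N^-(v)|=1$ or $|N^+(w)|=1$. To *bypass* a thin arc is to delete $v$ and $w$ and to add all missing arcs $(i,j)$ with $i\in N^-(v)$, $j\in N^+(w)$ and $i\ne j$.

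**Proposition 4.** *Let $D'$ be obtained from $D$ by bypassing a thin arc $(v,w)$.*

1. *If $D$ is odd, so is $D'$.*
2. *Let $D'$ be a spanning subdigraph of $D''$. If $N^-(v)=\{u\}$, then $D$ is a spanning subdigraph of the out-extension of $D''$ at $u$. If $N^+(w)=\{u\}$, the same holds for the in-extension.*

**Proof:** Bypassing preserves strong connectivity. Let $Z$ be strong in $D'$. If $Z$ contains both ends of an added arc, then $Z\cup\{v,w\}$ is strong in $D$. Otherwise $Z$ is strong in $D$. In both cases $|Z|$ is odd.

If $N^-(v)=\{u\}$, then $N^+(w)\subseteq N^+_{D'}[u]$. If $N^+(w)=\{u\}$, then $N^-(v)\subseteq N^-_{D'}[u]$. This gives the second statement. $\square$

**Proposition 5.** *Every odd digraph with at least three nodes has a reducible arc.*

**Proof:** We first find a thin arc. An odd digraph has no cycle of length two. Take $Z$ and $w_1,\dots,w_p$ as in Proposition 3. The number $p$ is even. Call an arc $(w_s,w_r)$ *backward* if $r<s$. If there is no backward arc, then $(w_1,w_2)$ is thin.

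Otherwise choose a backward arc $(w_s,w_r)$ with $s$ minimum. Then $w_r$ is not the tail of a backward arc, so $N^+(w_r)=\{w_{r+1}\}$. Suppose that $(w_t,w_{r+1})$ is a backward arc. Then $t\ge s$, so both $\{w_{r+1},\dots,w_t\}$ and $\{w_r,\dots,w_t\}$ are strong. One of these sets has even size, a contradiction. Hence $(w_r,w_{r+1})$ is thin.

We now use induction on the number of nodes. Let $(v,w)$ be thin and put $X=N^-(v)$ and $Y=N^+(w)$. We may assume that $|X|\ge2$ and $|Y|\ge2$. Bypassing $(v,w)$ gives an odd digraph $D'$ with at least three nodes, and $D'$ has a reducible arc $(v',w')$. Reversing all arcs if necessary, we may assume that in $D'$
$$N^-(v')=\{u'\},\qquad N^+(v')=\{w'\},\qquad N^-(w')=\{v'\},\qquad u'\ne w'.$$

We claim that $v'\notin X$ and $v',w'\notin Y$. If $v'\in Y$, then $X\subseteq\{u',v'\}$. If $w'\in Y$, then $X\subseteq\{v',w'\}$. In either case $v'\in X$, so it suffices to exclude $v'\in X$. But $v'\in X$ implies $Y=\{v',w'\}$. Then both inclusions hold and $X\subseteq\{v'\}$, a contradiction.

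By the claim, the three displayed neighborhoods are the same in $D$ as in $D'$. So $(v',w')$ is reducible in $D$. $\square$

**Theorem 1.** *For a strongly connected digraph $D$ with $m$ nodes, the following are equivalent:*

1. *$\gamma(D)>m/2$.*
2. *$D$ is odd.*
3. *$m=2k+1$ and $D$ is a spanning subdigraph of a generalized $k$-triangle.*

*These conditions can be tested in polynomial time.*

**Proof:** Statement 2 implies statement 3 by induction, using Propositions 4 and 5. Statement 3 implies statement 1 by Proposition 2.

We prove by induction on $m$ that statement 1 implies statement 2. By Proposition 1, $m$ is odd. So it suffices to show that every maximal strong set $Z$ other than the whole node set induces an odd digraph. Take $w_1,\dots,w_p$ as in Proposition 3.

Suppose that $|Z|$ is even, so that $p$ is odd. By Proposition 1, $D[Z]$ has an absorbing set of size at most $|Z|/2$ that contains an out-neighbor of $w_p$. Adding $w_2,w_4,\dots,w_{p-1}$ gives an absorbing set of $D$ of size at most $(m-1)/2$, a contradiction.

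Hence $p$ is even. Adding $w_2,w_4,\dots,w_p$ to an absorbing set of $D[Z]$ shows that $\gamma(D)\le\gamma(D[Z])+p/2$. So $\gamma(D[Z])>|Z|/2$, and $D[Z]$ is odd by induction.

To test the conditions, bypass reducible arcs as long as possible. If $D$ is odd, the process ends with a single node by Propositions 4 and 5. Conversely, if it ends with a single node, then statement 3 holds by Proposition 4. $\square$

## 4. Polyhedral analysis

In Sections 4.1 and 4.2, let $m=2k+1\ge3$, let $W=\{0,1,\dots,2k\}\subseteq I$, and let $C=\{(i,i+1):i\in W\}$. Node numbers are taken modulo $m$.

### 4.1. Lifting coefficients

A *chord* is an arc outside $C$ with both ends in $W$. For a chord $e=(i,j)$, let $J(e)=\{j,j+1,\dots,i\}$. This is the node set of the cycle that $e$ closes with a part of $C$.

**Definition 3.** A chord $e$ is *admissible* if $|J(e)|$ is odd. Two admissible chords $e$ and $f$ *conflict* if $J(e)\cap J(f)\ne\emptyset$ and $|J(e)\cup J(f)|$ is even. A set of admissible chords is *compatible* if no two of them conflict.

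**Proposition 6.** *For a set $B$ of chords, the digraph $(W,C\cup B)$ is odd if and only if $B$ is compatible.*

**Proof:** The sets $J(e)$ with $e\in B$ are strong, so compatibility is necessary.

Let $B$ be compatible and let $Z\neq W$ be strong. A *gap* is a maximal set of consecutive nodes of $C$ outside $Z$. As $m$ is odd, it suffices to show that every gap has even size.

The complement $Z'$ of a gap is strong, because it is obtained from $Z$ by adding subpaths of $C$ between nodes of $Z$. Number the nodes of $Z'$ as $0,\dots,q$ along $C$. We have to show that $q$ is even, and we may assume that $q>0$. For each $t<q$, some chord $e\in B$ goes from $\{t+1,\dots,q\}$ to $\{0,\dots,t\}$. It satisfies $\{t,t+1\}\subseteq J(e)\subseteq Z'$.

Take a minimal family of such intervals $J(e)$ that covers all pairs $\{t,t+1\}$, and order it by left ends. The right ends then increase, and consecutive intervals intersect. By admissibility, the two ends of an interval have the same parity. As there is no conflict, the left end of an interval has the same parity as the right end of the next one. The first interval starts at $0$ and the last one ends at $q$. So $q$ is even. $\square$

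**Proposition 7.** *Assume that no three nodes of $W$ form a quadratic cover. Let $\pi_e$, $e\in A\setminus C$, be nonnegative integers. The inequality*
$$x(C)+\sum_{e\in A\setminus C}\pi_ex_e\le k\tag{5}$$
*is valid for $P_Q$ if and only if $\pi$ is the incidence vector of a compatible set of chords.*

**Proof:** Sufficiency follows from Proposition 6, Theorem 1 and (3).

Suppose that (5) is valid. An arc with an end outside $W$ is node-disjoint from $k$ disjoint arcs of $C$, so its coefficient is 0. A chord is node-disjoint from $k-1$ disjoint arcs of $C$, so its coefficient is at most 1. Let $B$ be the set of chords with coefficient 1.

Suppose that some $e\in B$ is not admissible. After a rotation, $e=(i,0)$ with $i$ odd. Take the arcs $(i,0)$ and $(2k,0)$. The nodes $0<i<2k$ alternate in parity, so the other nodes can be paired by $k-1$ arcs of $C$.

Suppose next that two admissible chords $e,f\in B$ conflict. Then $J(e)\cup J(f)\ne W$, and neither set contains the other. After a rotation, the union is $\{0,\dots,i\}$ with $i$ odd, and the chords are $(i',0)$ and $(i,j')$ with $0<j'\le i'<i$. By admissibility, $i'$ is even and $j'$ is odd. Take both chords and the arc $(2k,0)$. The nodes $0<j'<i'<i<2k$ alternate in parity, so the other nodes can be paired by $k-2$ arcs of $C$.

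In both cases we get $k+1$ arcs of $C\cup B$ that form one star on three nodes of $W$ and disjoint single arcs. This is a point of $F_Q$ that violates (5). $\square$

Under the assumption of Proposition 7, sequential lifting is therefore a greedy procedure. An arc gets coefficient 1 if it is an admissible chord that conflicts with no earlier chord of coefficient 1. Otherwise it gets coefficient 0. Every order produces a maximal compatible set, and every maximal compatible set is produced by lifting its chords first.

### 4.2. Dissections into hexagons

Let $\Pi$ be a convex polygon with the $4k+2$ vertices
$$0^-,\ 0^+,\ 1^-,\ 1^+,\ \dots,\ (2k)^-,\ (2k)^+$$
in this cyclic order. We count steps in this direction and write $p+t$ for the vertex $t$ steps after $p$. The arc $(i,j)$ is represented by the segment $i^+j^-$. The arcs of $C$ are represented by sides and the chords by diagonals. The sides $i^-i^+$ represent no arc.

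A diagonal is *admissible* if the number of steps from one end to the other is $1$ modulo $4$. The choice of the first end does not matter. For $e=(i,j)$ there are $2|J(e)|-1$ steps from $j^-$ to $i^+$. So the admissible diagonals represent exactly the admissible chords.

Let $h$ and $d$ be admissible diagonals that cross in the interior of $\Pi$. Define $\delta(h,d)$ as the number of steps from an end of $h$ to the next end of $d$, taken modulo 4. By admissibility, both ends of $h$ give the same value.

A *hexangulation* is a set $H$ of $k-1$ noncrossing diagonals that cuts $\Pi$ into $k$ hexagons. Its diagonals are admissible, since a polygon cut into $t$ hexagons has $4t+2$ sides. The number of hexangulations is the Fuss–Catalan number $c_k$ (see [16]).

**Definition 4.** For a hexangulation $H$, let $\Delta(H)$ be the set of admissible diagonals $d$ such that $\delta(h,d)=1$ for every $h\in H$ that crosses $d$. Let $R(H)$ consist of $C$ and the chords represented by $\Delta(H)$. Put $D(H)=(W,R(H))$.

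**Example 1.** Let $k=3$ and $H=\{0^-2^+,\,0^-4^+\}$. The inequality $x(R(H))\le3$ is
$$x(C)+x_{20}+x_{40}+x_{03}+x_{05}+x_{25}\le3.$$
The digraph $D(H)$ results from three out-extensions at node 0. This node lies on three directed triangles, so $D(H)$ is not a 3-triangle in the sense of [10]. $\square$

For $k\ge2$, call a diagonal $h=\{p,p+5\}$ an *ear*. Let $\Pi'$ be the polygon left after deleting $p+1,\dots,p+4$. There are two types of ears.

- *Out-ear:* the deleted vertices are $u^+,v^-,v^+,w^-$, where $u,v,w$ are consecutive on $C$. In $\Pi'$ we rename $w^+$ as $u^+$.
- *In-ear:* the deleted vertices are $v^-,v^+,w^-,w^+$, where $v,w,u$ are consecutive on $C$.

In both cases $\Pi'$ is the polygon of the cycle $C'$ obtained from $C$ by skipping $v$ and $w$.

**Proposition 8.** *Let $h$ be an out-ear (respectively, an in-ear) and let $H'$ be a hexangulation of $\Pi'$. Then $D(H'\cup\{h\})$ is the out-extension (respectively, the in-extension) of $D(H')$ at $u$.*

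**Proof:** Put $H=H'\cup\{h\}$. An admissible diagonal with an end $p+t$, where $1\le t\le4$, crosses $h$, and its value of $\delta$ is $t$. So $h$ excludes from $\Delta(H)$ exactly the admissible diagonals with an end in $\{p+2,p+3,p+4\}$.

Let $d\ne\{p+1,p+5\}$ be a diagonal with no end in that set. Let $d'$ be obtained from $d$ by moving an end at $p+1$, if there is one, to $p+5$. Passing from $d$ in $\Pi$ to $d'$ in $\Pi'$ preserves step counts modulo 4. So $d$ is admissible if and only if $d'$ is a side or an admissible diagonal of $\Pi'$.

Let $d$ be admissible and let $g\in H'$. Then $g$ crosses $d$ if and only if it crosses $d'$, with the same value of $\delta$, except possibly when $d$ has the end $p+1$ and $g$ has the end $p+5$. In that case $g$ does not cross $d'$. If $g$ crosses $d$, then $\delta(g,d)$ is the number of steps from the other end of $g$ to $p+1$. This is four less than the number of steps to $p+5$, so $\delta(g,d)=1$.

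It follows that $d\in\Delta(H)$ if and only if $d'$ is a side of $\Pi'$ or $d'\in\Delta(H')$. Thus the graph formed by $\Delta(H)$ and the sides of $\Pi$ arises from the corresponding graph for $H'$ in two steps. We add $p+1$ with the same neighbors as $p+5$, and we join $p+1$ to $p+5$ by the path through $p+2,p+3,p+4$.

For an out-ear, the vertices $p+1$ and $p+5$ are $u^+$ and $w^+$, and this operation is the out-extension. For an in-ear, they are $v^-$ and $u^-$, and it is the in-extension. $\square$

**Proposition 9.** *The map $H\mapsto R(H)\setminus C$ is a bijection from the hexangulations of $\Pi$ to the maximal compatible sets of chords. The digraphs $D(H)$ are exactly the generalized $k$-triangles on $W$ that contain $C$.*

**Proof:** For $k=1$ there is no admissible chord and the statement is clear. Let $k\ge2$. We proceed by induction.

Every hexangulation contains an ear, given by a leaf of its dual tree. By Proposition 8, every $D(H)$ is a generalized $k$-triangle. So it is odd, and $R(H)\setminus C$ is compatible.

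Conversely, let $D$ be a generalized $k$-triangle on $W$ that contains $C$. The three nodes of its last extension are consecutive on $C$, in the order of an ear of the same type. The digraph before this extension contains $C'$, so it is some $D(H')$. By Proposition 8, $D=D(H'\cup\{h\})$.

Now let $B$ be compatible. By Proposition 6 and Theorem 1, $C\cup B$ lies in a generalized $k$-triangle on $W$, and hence in some $R(H)$.

It remains to prove that $\Delta(H)\subseteq\Delta(\bar H)$ implies $H=\bar H$. For a diagonal $h$, let $h+1$ be obtained by advancing both ends by one step. If $h\in H$, then clearly $h\in\Delta(H)$. Also $h+1\in\Delta(H)$. Indeed, a diagonal $g\in H$ that crosses $h+1$ does not cross $h$, so it shares an end with $h$, and this gives $\delta(g,h+1)=1$.

Suppose that $g\in\bar H$ crosses $h\in H$. As $h\in\Delta(\bar H)$, we have $\delta(g,h)=1$. The number of steps from an end of $h$ to the next end of $g$ is then a positive multiple of 4. So $g$ crosses $h+1$ and $\delta(g,h+1)=2$. This contradicts $h+1\in\Delta(\bar H)$.

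Hence $H\cup\bar H$ is noncrossing. No diagonal inside a hexagon of $H$ is admissible, so $\bar H\subseteq H$. Both sets have $k-1$ elements, so they are equal. $\square$

**Theorem 2.** *Assume that no three nodes of $W$ form a quadratic cover. The sequential liftings of (2) for $P_Q$ are exactly the inequalities*
$$x(R(H))\le k,\qquad H\text{ a hexangulation of }\Pi.$$
*These are $c_k$ distinct facet defining inequalities. Every facet defining inequality of the form (5) with integer coefficients is one of them.*

**Proof:** The first two statements follow from Propositions 7 and 9. A facet defining inequality (5) has nonnegative coefficients, since $F_Q$ is an independence system. If the coefficients are integers, then Proposition 7 shows that they describe a compatible set. This set is maximal, for otherwise the inequality would be dominated. $\square$

A generalized $k$-triangle with $k\ge1$ has exactly one directed Hamiltonian cycle. This is clear for $k=1$. A Hamiltonian cycle of a later extension passes through $u,v,w$ (out-extension) or $v,w,u$ (in-extension) consecutively, and skipping $v$ and $w$ gives a bijection with the Hamiltonian cycles of the previous digraph.

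Consequently, every inequality (4) with $k\ge1$ defines a facet of $P_U$, and each set of $2k+1$ terminals carries exactly $(2k)!\,c_k$ of these facets. A $k$-triangle is determined by its Hamiltonian cycle and its first node, so at most $2k+1$ liftings of a given cycle are $k$-triangle inequalities.

Theorem 2 does not cover simultaneous lifting with fractional coefficients, which can give more. For $k=2$, the inequality
$$x(C)+\tfrac12\sum_{i\in W}x_{i,i+3}\le2$$
is valid. Indeed, a solution uses at most two of the five chords, and if it uses one, then it uses at most one arc of $C$. The point with value $0.3$ on $C$ and $0.25$ on these chords violates this inequality. It satisfies the five sequential liftings, each of which contains two chords.

### 4.3. Facets with largest support

We next characterize the inequalities (4) without assuming that a cycle is present. We use the following extension of Gallai's lemma.

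**Proposition 10** (Sebő [17])**.** *Let $\mathcal H$ be a family of subsets of $W$ that covers $W$ and is closed under taking subsets. Let $\rho$ be the minimum number of members that cover $W$. Suppose that the two-element members form a connected graph on $W$, and that $W\setminus\{i\}$ can be covered by $\rho-1$ members for every $i\in W$. Then $\rho\le(|W|+1)/2$. If equality holds, then every set $W\setminus\{i\}$ has a partition into two-element members.*

**Theorem 3.** *Let $x(R)\le k$, with $k\ge1$, define a facet of $P_U$, and let $W$ be the set of nodes incident with $R$. Assume that no node has all its $n-1$ outgoing arcs in $R$. Then $|W|\le2k+1$, with equality if and only if $(W,R)$ is a generalized $k$-triangle.*

The assumption holds whenever $W\ne I$, and it holds for all generalized $k$-triangles. It cannot be dropped, since the facets (1) involve all nodes.

**Proof:** Let $D=(W,R)$. By (3), $\gamma(D)=|W|-k$. The underlying graph of $D$ is connected, since otherwise the inequality would be the sum of the valid inequalities of its components.

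Let $\mathcal H$ consist of all subsets of the sets $N^-[j]$ with $j\in W$. Then $\rho=\gamma(D)$, and the two-element members form a connected graph. For $i\in W$, choose an arc $(i,j)\in A\setminus R$. Some point of $F_U$ on the facet has $x_{ij}=1$. Its $k$ arcs in $R$ avoid $i$. So the $|W|-1-k=\rho-1$ nodes $l\in W\setminus\{i\}$ that are not tails of these arcs give sets $N^-[l]$ that cover $W\setminus\{i\}$. Proposition 10 yields $|W|-k\le(|W|+1)/2$, that is, $|W|\le2k+1$.

Assume that $|W|=2k+1$, so that $\gamma(D)=k+1$. We show that $D$ is strongly connected. If it is not, there are a strong component $Z$ with no leaving arc and an arc $(i,j)$ with $i\notin Z$ and $j\in Z$.

Partition $W\setminus\{i\}$ into $k$ pairs of $\mathcal H$. Let $c$ of these pairs have exactly one node in $Z$. Then $(|Z|+c)/2$ pairs meet $Z$. Each of the $c$ pairs lies in some set $N^-[l]$, and $l\in Z$ because no arc leaves $Z$. Let $S_0$ consist of one such node $l$ for each of these pairs, together with $j$. By Proposition 1, $D[Z]$ has an absorbing set $S\supseteq S_0$ with
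$$|S|\le\left\lfloor\frac{|Z|+c+1}2\right\rfloor=\frac{|Z|+c}2 .$$
The sets $N^-[l]$ with $l\in S$ cover $i$ and all pairs that meet $Z$. Adding one node for each remaining pair gives an absorbing set of $D$ with at most $k$ nodes, a contradiction.

By Theorem 1, $R$ is contained in the arc set $R'$ of a generalized $k$-triangle on $W$. As $x(R')\le k$ is valid and $x(R)\le k$ defines a facet, $R=R'$. Conversely, a generalized $k$-triangle has $2k+1$ nodes. $\square$

### 4.4. Odd holes of the facility location polytope

In uncapacitated facility location, clients $i$ and plants $j$ form separate sets. With $\bar y_j=1-y_j$, the polytope of [3, 5] is the convex hull of the 0-1 solutions of
$$\sum_jx_{ij}\le1\quad\forall i,\qquad x_{ij}+\bar y_j\le1\quad\forall i,j.$$
This is a stable set polytope.

A hole of its conflict graph contains at most two variables of each client, since these variables form a clique. So each $x_{ij}$ on the hole has two neighbors there: one other variable of client $i$, and $\bar y_j$. The hole thus corresponds to a cycle through $m$ clients and $m$ plants, and it has length $3m$.

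For an odd hole, $m=2k+1$. Number its clients and its plants by $W=\{0,\dots,2k\}$ so that client $i$ lies between plants $i$ and $i+1$. The odd hole inequality is then the case $R=C$ of
$$\sum_{i\in W}x_{ii}+\sum_{(i,j)\in R}x_{ij}-\sum_{j\in W}y_j\le k.\tag{6}$$

**Theorem 4.** *The sequential liftings of this odd hole inequality for the uncapacitated facility location polytope are exactly the $c_k$ inequalities (6) with $R=R(H)$, where $H$ is a hexangulation of $\Pi$.*

**Proof:** The odd hole inequality is tight if $k+1$ plants of $W$ serve all clients of $W$ along the hole, and any prescribed plant of $W$ can be among them. It is also tight if $k$ plants serve all clients of $W$ except a prescribed one. These solutions show that every variable involving a client or a plant outside $W$ has lifting coefficient 0.

Let $(i,j)$ be a chord. Take a solution of the first kind with $j$ open and reassign $i$ to $j$. This shows that the coefficient of $x_{ij}$ is at most 1.

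Now let $R$ consist of $C$ and some chords, and let $D=(W,R)$. If $S$ is the set of open plants in $W$, the maximum left hand side of (6) is $\bigl|\bigcup_{j\in S}N^-[j]\bigr|-|S|$. Adding an uncovered node to $S$ does not decrease this value, so its maximum over $S$ is $m-\gamma(D)$. By Theorem 1 and Proposition 6, (6) is valid if and only if $R\setminus C$ is compatible. So sequential lifting produces exactly the maximal compatible sets, and Proposition 9 applies. $\square$

## 5. Separation

By Section 4.1, the lifting for any given order can be computed in polynomial time when no three nodes of the cycle form a quadratic cover. Choosing the order is harder. Labbé and Yaman [10] prove that separating $k$-triangle inequalities is NP-complete. For those inequalities the difficulty lies in finding the cycle, since a given cycle has at most $2k+1$ of them. For the full class, the difficulty remains when the cycle is known.

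**Theorem 5.** *Given a rational point $x^*\ge0$ that satisfies (1), it is NP-complete to decide whether $x^*$ violates a generalized $k$-triangle inequality for some $k\ge1$. It is also NP-complete to decide whether $x^*$ violates a sequential lifting for $P_U$ of a given odd cycle inequality (2).*

The proof is in the Appendix.

## Appendix

We first describe the conflicts of the shortest chords. Let $m\ge7$. For $l\in W$, define
$$s(l)=(l+1,l-1),\qquad r(l)=(l-1,l+2).$$
Both are admissible, since $J(s(l))=\{l-1,l,l+1\}$ and $J(r(l))=W\setminus\{l,l+1\}$.

**Proposition 11.** *An admissible chord $e$ conflicts with $s(l)$ if and only if it has an end at $l$. It conflicts with $r(l)$ if and only if its tail is $l$ or its head is $l+1$.*

**Proof:** The set $J(e)$ is a cyclic interval of odd size between $3$ and $m-2$. The chord $e$ conflicts with $s(l)$ exactly when $J(e)$ contains precisely two of $l-1,l,l+1$. This means that $J(e)$ starts or ends at $l$. It conflicts with $r(l)$ exactly when $J(e)$ contains precisely one of $l,l+1$. This means that $J(e)$ ends at $l$ or starts at $l+1$. $\square$

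**Proof of Theorem 5:** Both problems are in NP, with a sequence of extensions as a certificate. We reduce from the maximum cut problem, which is NP-complete [8]. Let $G$ be a graph with vertices $1,\dots,\nu$ and edge set $E$, and let $1\le K\le|E|$. The question is whether $G$ has a cut with at least $K$ edges.

Put $k=6\nu$, $m=2k+1$ and $I=W=\{0,\dots,2k\}$. For each vertex $t$, let $j_t=6t-4$ and $i_t=j_t+6\nu$. Give the weight $L=2|E|+1$ to the six *heavy* chords
$$r(i_t),\quad s(i_t+2),\quad(i_t+2,\,j_t+2),\quad r(j_t+1),\quad s(j_t),\quad(i_t,\,j_t).$$
For each edge $tt'$ with $t<t'$, give weight 1 to the two *light* chords $(i_t,\,j_{t'}+2)$ and $(i_t+2,\,j_{t'})$. All other chords have weight 0.

The weighted chords that are not of the form $r(\cdot)$ or $s(\cdot)$ go from an even node to a smaller even node. So they are admissible and no two of them conflict. By Proposition 11, the conflicts among heavy chords form one cycle of length six for each $t$, in the order displayed. A compatible set therefore contains at most three heavy chords for each $t$. If it contains three, they form one of the sets
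$$B_t^0=\{s(i_t+2),\ r(j_t+1),\ (i_t,j_t)\},\qquad B_t^1=\{r(i_t),\ s(j_t),\ (i_t+2,j_t+2)\}.$$
The set $B_t^0$ excludes exactly the light chords with tail $i_t+2$ or head $j_t+2$. The set $B_t^1$ excludes exactly those with tail $i_t$ or head $j_t$.

Choose one of the two sets for every $t$. An edge $tt'$ then has one available light chord if the choices for $t$ and $t'$ differ, and none otherwise. A compatible set with fewer than $3\nu$ heavy chords has weight less than $3\nu L$. Hence the maximum weight of a compatible set is $3\nu L$ plus the size of a maximum cut of $G$.

Let $\Omega=6\nu L+2|E|$ be the total weight, and put
$$\varepsilon=\frac1{m\Omega},\qquad\beta=3\nu L+K-\tfrac12 .$$
For a chord $e$, let $x^*_e$ be $\varepsilon$ times its weight. For $e\in C$, let $x^*_e=(k-\varepsilon\beta)/m$. The arcs of $C$ have values in $(0,k/m)$, and the chords have total value $1/m$. A constraint (1) contains at most two arcs of $C$, so its left hand side is at most $(2k+1)/m=1$.

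The left hand side of $x(R(H))\le k$ at $x^*$ equals $k-\varepsilon\beta$ plus $\varepsilon$ times the weight of $R(H)\setminus C$. By Proposition 9 and Theorem 2, some sequential lifting of (2) is violated if and only if $G$ has a cut with at least $K$ edges. This proves the second statement.

For the first statement, consider a generalized $k'$-triangle $(W',R')$, with $k'\ge1$, that does not contain $C$. The arcs of $R'\cap C$ form disjoint paths on at most $2k'+1$ nodes, so there are at most $2k'$ of them. Therefore
$$x^*(R')\le\frac{2k'k}m+\frac1m=k'-\frac{k'-1}m\le k'.$$
So only generalized triangles that contain $C$ can be violated, and these are the digraphs $D(H)$. $\square$
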